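\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}

\title{The limits of database sampling and polishing\\ for generalised linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalised linear model for $N$ rows and $p$ variables can be fitted from a subsample of just over $\sqrt N$ rows and one aggregation query. I determine how far any method can improve on this. Suppose $r$ queries are allowed, each returning at least $2p^k$ but $o(p^{k+1})$ numbers, with $p\to\infty$ and $p=N^{o(1)}$. Then the smallest subsample from which the maximum likelihood estimator can be reproduced, on every well-conditioned table, has size $N^{1/(1+k+\dots+k^r)+o(1)}$. The lower bound allows arbitrary adaptive, randomised queries and unlimited computation. Thus $\sqrt N$ is optimal for one query the size of the score. The same bound shows that Fisher scoring makes the fewest passes possible for its memory, up to an additive constant, and that $q$ passes over $N=p^a$ rows need memory $p^{(1+o(1))a^{1/q}}$. The proofs are written for logistic regression, and the model is not assumed to be exactly true.
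\end{abstract}

\section{Introduction}

A linear regression can be fitted to a database table with one aggregation query, because $X^TX$ and $X^Ty$ are sums. Other generalised linear models have no such summary, and each iteration of Fisher scoring reads the whole table. \citet{lumley} showed that two queries are enough for full efficiency: one draws $N^{1/2+\delta}$ rows, and the other sums the score at the subsample estimate. The same square-root condition appears in later work on distributed data \citep{wang} and general $M$-estimators \citep{suwang}. These results analyse particular estimators. They leave open whether a cleverer query could do better, and what larger or additional queries would buy.

A method of this kind uses three resources:
\begin{enumerate}
\item a random subsample of $n$ rows;
\item $r$ queries to the full table, each chosen after seeing the previous answers;
\item $m$ numbers, of $O(\log N)$ bits each, in the answer to each query.
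\end{enumerate}
This note finds the trade-off among them. Fix $k$ and $r$, and let $p\to\infty$, as slowly as we like, with $p=N^{o(1)}$. If $2p^k\le m=o(p^{k+1})$, the subsample size that is necessary and sufficient is
\begin{equation}\label{law}
n=N^{1/s+o(1)},\qquad s=1+k+k^2+\dots+k^r .
\end{equation}
Sufficiency follows from a Taylor expansion. The main result is necessity, which holds for every algorithm with these resources.

Section~\ref{theory} describes the two bounds, the ideas behind them, and earlier work. Section~\ref{impl} gives queries that attain (\ref{law}). Section~\ref{examples} works out three consequences, and section~\ref{discussion} discusses what is not covered. Formal statements and proofs are in the Appendix.

\section{Theory and methods}\label{theory}

I work with logistic regression; Appendix~\ref{other} lists the changes for other families with canonical link. Write $\psi(t)=\log(1+e^t)$, $\mu=\psi'$, and
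$$L_N(\beta)=\frac1N\sum_{i=1}^N\{\psi(x_i^T\beta)-y_ix_i^T\beta\},$$
and let $L_n$ be the same average over the subsample. Call a table \emph{regular} if $\|x_i\|^2\le p$ for every row and $L_N$ has a minimiser $\hat\beta$ with $\nabla^2L_N(\hat\beta)\succeq I/20$. A smaller positive constant in place of $1/20$ would change only the constants below. Regular tables have no separation, collinearity or extreme leverage.

An \emph{$(n,M,r)$-method} receives a simple random subsample of $n$ rows and then makes $r$ scans of the table. A scan reads the rows in their stored order and carries $M$ bits from one row to the next. The update can be any measurable function of those bits, the row, its position, the subsample, the results of earlier scans, and a random seed. The output $\check\beta$ is any function of the subsample, the results and the seed. An \emph{aggregation query} is a scan whose result does not depend on the order in which the rows are visited. Examples are fixed-point sums, grouped counts, maxima and linear sketches. A method \emph{succeeds} if, on every regular table, $\|\check\beta-\hat\beta\|\le N^{-1/2}$ with probability at least $1/2$.

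Theorem~\ref{upper} shows that $r$ queries of $2p^k$ sums give
$$\|\check\beta-\hat\beta\|=O_p\{(p^2/n)^{s/2}+N^{-1}\}.$$
So $n\gg p^2N^{1/s}$ makes $\check\beta$ asymptotically equivalent to the maximum likelihood estimator. Theorem~\ref{lower} shows that every $(n,M,r)$-method has error at least $\sqrt{p/N_*}$ on some regular tables of independent, identically distributed rows, for every $N\ge N_*$. Here
\begin{equation}\label{informal}
N_*\le\left\{C_{k,r}\,np^2\exp\left(C_{k,r}M/p^{k+1}\right)\right\}^s,
\end{equation}
and $p$ must exceed a constant depending on $k$ and $r$. However large the table, the method's effective sample size is at most $N_*$.

For the lower bound, the table is a mixture of $r+1$ sources that the subsample is too small to tell apart. The coefficients fall into groups $b_0,\dots,b_r$. Source $0$ determines $b_0$, which is of order $n^{-1/2}$. In source $j$ the covariates have a weak dependence of order $k+1$, described by a random tensor $T_j$. The score equations then force $b_j$ to be approximately proportional to $n^{-1/2}T_j[b_{j-1}]$, a polynomial of degree $k$ in $b_{j-1}$. Apart from powers of $p$, the last group therefore has size $n^{-s/2}$. Each tensor has of order $p^{k+1}$ entries, too many to return from a query. The part of $T_j$ that matters is not known until $b_{j-1}$ is, so $r$ queries reach only as far as $b_{r-1}$.

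This is a version of pointer chasing \citep{ps,nw}, with the sources stored in reverse order as in the streaming bounds of \citet{gm}. A pointer that indexes a single entry of the tensor would give order $k+1$ where the truth is $k$. Here the pointer is a dense vector, and I follow its posterior distribution in Wasserstein distance, using the transportation inequality of \citet{talagrand}. High-precision answers are handled by the chain-rule device familiar from augmented indexing \citep{mnsw}.

Earlier lower bounds either restrict the algorithm or concern one pass. \citet{as} show that one round of distributed quadratic optimisation needs of order $p^2$ bits, which is the closest precedent for $k=r=1$. Their bounds for several rounds assume a particular form of update. \citet{ass} prove bounds with a $\log\log(1/\epsilon)$ term for methods that see only derivatives of a worst-case convex function. \citet{munteanu} give a one-pass bound for logistic regression on nearly separable data, and \citet{dexter} bound the size of data structures that approximate the logistic loss at arbitrary $\beta$. None of these constrains general multi-pass methods on regular tables.

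\section{Implementation}\label{impl}

Start from the subsample maximum likelihood estimator $\tilde\beta_0$. Given $\tilde\beta_j$, one query returns the first $k$ derivatives of $L_N$ at $\tilde\beta_j$. Each entry is a sum of products of at most $k$ covariates, times a function of the response and linear predictor. Form
\begin{equation}\label{surrogate}
S_j(\beta)=\nabla L_n(\beta)+\sum_{i=0}^{k-1}\frac1{i!}\nabla^{i+1}(L_N-L_n)(\tilde\beta_j)\,(\beta-\tilde\beta_j)^{\otimes i},
\end{equation}
and let $\tilde\beta_{j+1}$ minimise $\|S_j\|$ over a small ball about $\tilde\beta_j$. This step needs no access to the table. The query supplies the low-order terms of the score, and the subsample estimates the remainder.

The ingredients are known. For $k=1$, (\ref{surrogate}) is the surrogate score of \citet{dane} and \citet{jly}, and Lumley's estimator is the first Newton step towards its root. The case $k=2$ was used by \citet{duan}. Polynomial sums as approximate sufficient statistics are due to \citet{pass}, and Taylor control variates for subsamples appear in \citet{bardenet}. \citet{cheng} studies how many Newton steps suffice from a slowly converging start. The constants in my proofs are conservative, and I have not run timings.

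\section{Examples}\label{examples}

\subsection{Is the square root necessary?}

Put $M=O(m\log N)$ in (\ref{informal}). A successful method must have $N_*>N$, so
$$n\ge c_{k,r}\,p^{-2}N^{1/s-O(m/p^{k+1})}.$$
Together with Theorem~\ref{upper} this proves (\ref{law}). Table~\ref{exponents} lists some exponents. Nothing is gained in the exponent by enlarging a query until it can hold a constant fraction of the next derivative.

For one query of $O(p)$ numbers the exponent is at least $1/2-O(1/p)$, even when $p$ is fixed. Lumley's method therefore has the best possible exponent for its size of query as $p$ grows. Returning the information matrix as well lowers the exponent to $1/3$.

\begin{table}[ht]
\centering
\caption{Optimal value of $\log n/\log N$.}\label{exponents}
\begin{tabular}{lccc}
\hline
Numbers per query & One query & Two queries & Three queries\\
\hline
$2p\le m=o(p^2)$ & 1/2 & 1/3 & 1/4\\
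$2p^2\le m=o(p^3)$ & 1/3 & 1/7 & 1/15\\
$2p^3\le m=o(p^4)$ & 1/4 & 1/13 & 1/40\\
\hline
\end{tabular}
\end{table}

\subsection{Can Fisher scoring be beaten?}

Fix $k\ge2$. Suppose $p^5\le n\le N$ and $C'p^k\log N\le M\le p^{k+1}/(\log N)^{C'}$, where $C'$ is a large enough constant. Then the least number of scans for a successful method is
\begin{equation}\label{passes}
\log_k\frac{\log N}{\log n}+O(1).
\end{equation}
For large $N$, Theorem~\ref{upper} gives error at most $\max(n^{-s/4},1/N)$, so this many scans suffice. Conversely, suppose $s\le\frac12\log N/\log n$. In the notation of Theorem~\ref{lower} we then have $K\le(\log N)^{2C}\le d$ and $KM\le d^{k+1}$. Hence $N_*\le(3np^3)^s\le n^{2s}\le N$, and the method fails.

For $k=2$, ordinary Fisher scoring from $\tilde\beta_0$ attains (\ref{passes}). Its starting error is $O_p(\sqrt{p/n})$, and because the Hessian is $p^{3/2}$-Lipschitz, a step takes error $\epsilon$ to $O(p^{3/2}\epsilon^2)$. So even with almost $p$ times the memory of Fisher scoring, no algorithm saves more than a bounded number of passes.

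\subsection{How much memory do two queries need?}

Now charge for the subsample too, and allow $q$ scans of $M$ bits in all. Fix $q$ and let $N=p^a$, with $a\to\infty$ and $\log N=p^{o(1)}$. The least memory for a successful method is
\begin{equation}\label{memory}
M=p^{(1+o(1))a^{1/q}}.
\end{equation}
One query needs $N^{1-o(1)}$ bits, and two need $\exp\{(1+o(1))\sqrt{\log N\log p}\}$.

For the lower bound, use Theorem~\ref{lower} with $n=1$, $r=q$ and $k=\lfloor(1-\epsilon)a^{1/q}\rfloor$. Then $K=p^{o(1)}$ and $d=p^{1-o(1)}$. If $M\le d^{k+1}/K=p^{(1-o(1))k}$, then $N_*=p^{(1+o(1))k^q}\le N$, and the method fails.

For the upper bound, first round the covariates towards zero to $O(\log N)$ bits. This has negligible effect, since regularity and the boundedness of $t^2\mu'(t)$ make $\|\hat\beta\|$ bounded. If $q=1$, store the table. Otherwise take $k=\lceil(1+\epsilon)a^{1/q}\rceil$, use the first scan to sample $p^k$ rows, and apply Theorem~\ref{upper} with $r=q-1$. So, to the accuracy of (\ref{memory}), uniform sampling is the best use of the first query.

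\section{Discussion}\label{discussion}

The lower bound also covers federated fitting. The proof allows each of the $r+1$ sources to be a site that knows its own distribution exactly and broadcasts $M$ bits per round.

Storing the rows in random order does not help an aggregation query. It does help a sequential algorithm, which can be efficient in one pass \citep{frostig}. For general scans, the lower bound uses a table stored one source after another.

Each source in the construction follows a logistic model exactly, and their coefficients differ by only $O(n^{-1/2})$. Their mixture is nevertheless slightly misspecified. The lower bound therefore applies to methods that reproduce $\hat\beta$, or estimate its population limit, without assuming the model is true. I have not proved a lower bound for methods that need only work when it is exactly true. The two bounds on $n$ also differ by a factor of order at most $p^4$, which matters when $p$ is a power of $N$.

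\appendix
\section{Theorems and proofs}

Throughout, $k,r\ge1$ are integers and $s=1+k+\dots+k^r$. The letters $c$ and $C$ denote positive absolute constants.

\begin{theorem}\label{upper}
Let $p\ge2$ and $0<\delta<1$, and suppose $\varepsilon=6400p/(\delta\sqrt n)\le1/2$. There is a method using a subsample of size $n$ and $r$ aggregation queries, each of at most $2p^k$ sums of $O(\log N+k\log p)$ bits, such that on every regular table
$$\|\check\beta-\hat\beta\|\le\max(\varepsilon^s,1/N)$$
with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}\label{lower}
There is an absolute constant $C$ with the following property. Let $n,M\ge1$, put $K=(2k)^{Cr}$ and $d=\lfloor(p-1)/\{k(r+1)\}\rfloor$, and suppose that $d\ge K$ and
$$N\ge N_*=\left\{K\,n\,p^{1+1/k}\exp\left(KM/d^{k+1}\right)\right\}^s.$$
For every $(n,M,r)$-method there is a distribution for $(J,x,y)$, with $J\in\{0,\dots,r\}$, such that if the table consists of $N$ independent draws stored in decreasing order of $J$, then with probability at least $0.9$ it is regular and
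$$\|\check\beta-\hat\beta\|\ge\sqrt{p/N_*},\qquad\|\check\beta-\beta^*\|\ge\sqrt{p/N_*}.$$
Here $\beta^*$ minimises $L=EL_N$. If the scans are aggregation queries, the table need not be sorted.
\end{theorem}

\subsection{Preliminaries}

The partial fraction expansion of $\mu$ gives, for $m\ge1$,
$$\mu^{(m)}(t)=(-1)^mm!\sum_{\nu\text{ odd}}(t-i\pi\nu)^{-m-1},$$
where $\nu$ takes both signs. Put $a_m=2\,m!/\pi^{m+1}$, which is always at least $0.1$. Then
\begin{equation}\label{derivs}
\sup_t|\mu^{(m)}(t)|\le1.24\,a_m\le m!.
\end{equation}
In particular $|\mu''|\le0.2$ and $|\mu^{(k+1)}|\le ka_k$. There is also a $t_0\in[0,2]$ with
\begin{equation}\label{tzero}
|\mu^{(k)}(t_0)|\ge a_k/2.
\end{equation}
For odd $k$ take $t_0=0$, where all terms have the same sign. For even $k$ take $t_0=\pi\tan\{\pi/(2k+2)\}$. The terms $\nu=\pm1$ are then real and equal, and together have size $a_k\cos^{k+1}\{\pi/(2k+2)\}\ge0.58a_k$. The others total at most $0.06a_k$. Note that $\mu'(t_0)\ge\mu'(2)>0.104$.

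Since $|\mu''|\le\mu'$, any table with $\|x_i\|^2\le p$ satisfies
\begin{equation}\label{stable}
\nabla^2L_N(\beta')\succeq e^{-\sqrt p\|\beta'-\beta\|}\,\nabla^2L_N(\beta).
\end{equation}
I also use the following fact. If a smooth convex function has positive outward derivative everywhere on a sphere, then it has a minimiser, and all its minimisers lie inside the sphere.

\subsection{Proof of Theorem~\ref{upper}}

Let $\tau=1/(2\sqrt p)$ and $\Delta=\nabla L_N-\nabla L_n$. The Taylor coefficient $\Delta_m$ of $\Delta$ at $\hat\beta$ is the difference between the table and subsample averages of $x^{\otimes(m+1)}\mu^{(m)}(x^T\hat\beta)/m!$, with $\mu-y$ in place of $\mu$ when $m=0$. By (\ref{derivs}), $E\|\Delta_m\|_F\le p^{(m+1)/2}/\sqrt n$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_{m\ge0}\|\Delta_m\|_F\,\tau^m\le B=2\delta^{-1}\sqrt{p/n}.$$
On this event $\Delta$ is holomorphic and bounded by $B$ on the complex ball of radius $\tau$ about $\hat\beta$. By (\ref{stable}), $\nabla^2L_N\succeq I/40$ on the corresponding real ball.

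Define $\epsilon_0=400B=\tau\varepsilon/4$ and $\epsilon_{j+1}=\max\{\epsilon_0(4\epsilon_j/\tau)^k,1/N\}$. By induction, $\epsilon_j\le\tau/8$ and $\epsilon_j\le\max(\tau\varepsilon^{1+k+\dots+k^j}/4,1/N)$. It remains to show that $\|\tilde\beta_j-\hat\beta\|\le\epsilon_j$. This holds for $j=0$, because the outward derivative of $L_n$ at distance $\epsilon_0$ from $\hat\beta$ is at least $\epsilon_0/40-B>0$.

Suppose it holds for $j$, and let $\tilde\beta_{j+1}$ minimise $\|S_j\|$ over the ball of radius $\epsilon_j$ about $\tilde\beta_j$. The difference $\nabla L_N-S_j$ is the Taylor remainder of $\Delta$ about $\tilde\beta_j$. Cauchy's estimate with radius $\tau/2$ bounds it on this ball by
$$B\sum_{m\ge k}(2\epsilon_j/\tau)^m\le B(4\epsilon_j/\tau)^k\le\epsilon_{j+1}/400.$$
Rounding each summand to $O(\log N+k\log p)$ bits adds at most $1/(400N)$. The ball contains $\hat\beta$, so $\|S_j(\tilde\beta_{j+1})\|\le\|S_j(\hat\beta)\|\le\epsilon_{j+1}/200$. Hence $\|\nabla L_N(\tilde\beta_{j+1})\|\le\epsilon_{j+1}/100$, and strong convexity completes the induction. Each query has at most $p+\dots+p^k\le2p^k$ sums. \qed

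\subsection{Following a chain of tensors}

Write $u\in\R^{kd}$ as $k$ \emph{blocks} $u^1,\dots,u^k\in\R^d$, and let $\bar u$ be $u$ with each block scaled to unit length. For a $kd\times d^k$ matrix $T$, put $T[u]=T(u^1\otimes\dots\otimes u^k)$, and let $\|T\|$ be the supremum of $\|T[u]\|$ over $u$ with unit blocks. Then
\begin{align}
\|\bar u-\bar w\|&\le4\|u-w\|&&\text{if all blocks of $u$ have length at least $1/2$},\label{normalise}\\
\|T[u]-T[w]\|&\le\sqrt k\,\|T\|\,\|u-w\|&&\text{if $u$ and $w$ have unit blocks}.\label{lipschitz}
\end{align}
Put $\Lambda=8k$ and $\lambda=4\sqrt k\Lambda$. Call $T$ \emph{standard} if its entries are independent $\mathcal N(0,1/d)$.

A standard $T$ has $\|T\|\le\Lambda$ with probability at least $1-e^{-d}$. To see this, take $1/(2k+2)$-nets of the $k+1$ spheres in the multilinear form $\langle w,T[u]\rangle$. Their product has at most $(4k+5)^{2kd}$ points, and $\|T\|$ is at most twice the maximum over it. Each value exceeds $4k$ with probability at most $e^{-8k^2d}$.

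Consider a game with players $0,\dots,r$ holding independent inputs. Player $0$ holds $z_0$, whose blocks are independent uniform unit vectors. Player $j\ge1$ holds a standard $T_j$. Define
$$z_j=\overline{T_j[z_{j-1}]}.$$
In each of $r$ rounds the players write $M$ bits each on a public board, in the order $r,r-1,\dots,0$. They may use public and private randomness. At the end, a line $\mathcal A$ through the origin of $\R^d$ is computed from the board and the public randomness.

\begin{lemma}\label{chain}
There is an absolute constant $C_1$ such that the following holds, with $K_1=(2k)^{C_1r}$ and $\rho=\exp(-K_1M/d^{k+1})$. If $d\ge K_1$, then for every strategy, with probability at least $0.99$:
\begin{enumerate}
\item[(a)] for each $j$, $\|T_j\|\le\Lambda$ and the blocks of $T_j[z_{j-1}]$ have lengths in $[1/2,2]$;
\item[(b)] $\dist(z_r^1,\mathcal A)\ge\rho/2$.
\end{enumerate}
\end{lemma}

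\paragraph{Proof:} Let $\zeta=10^{-3}\lambda^{-r}$ and $H=1+\lfloor r^2M/(\zeta^2d^{k+1})\rfloor$. Represent
$$T_j=\sqrt{1-\zeta^2}\sum_{\ell\ge0}\zeta^\ell G_{j\ell},$$
with independent standard $G_{j\ell}$. Let $X_j$ be everything player $j$ holds: the $G_{j\ell}$ (or $z_0$), the private randomness, and one spare uniform variable that the strategy does not use.

\emph{Step 1: choosing a scale.} I define recursively an integer $\ell_j<H$, a hint $Y_j$, and orthogonal projections $P_j^1,\dots,P_j^k$ on $\R^d$, each of rank at least $d-1$. The hint and projections will be functions of $X_0,\dots,X_j$. Write $P_j$ for the projections acting blockwise, $Q_j=P_j^1\otimes\dots\otimes P_j^k$, and $v_j=\overline{P_jz_j}$. Let $\F_j$ be generated by the public randomness, the first $j$ rounds, $X_0,\dots,X_{j-1}$, and $Y_j$. Start with $Y_0$ empty and $P_0=I$.

For $j\ge1$, condition on the public randomness, on $X_0,\dots,X_{j-1}$, and on all the $G_{j\ell}(I-Q_{j-1})$. The matrices $G_{j\ell}Q_{j-1}$ remain independent Gaussians. The first $j$ rounds have entropy at most $2r^2M$. By the chain rule there is a non-random $\ell_j<H$ such that, given also the $G_{j\ell}$ with $\ell<\ell_j$, the mutual information between these rounds and $G_{j\ell_j}Q_{j-1}$ is at most $2r^2M/H$.

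Let $Y_j$ consist of all the $G_{j\ell}(I-Q_{j-1})$ and the $G_{j\ell}$ with $\ell<\ell_j$. Put $G_j=G_{j\ell_j}$. The information bound says that
\begin{equation}\label{info}
E\,\KL\left\{\mathrm{law}(G_jQ_{j-1}\mid\F_j)\,\big\|\,\mathrm{law}(G_jQ_{j-1}\mid Q_{j-1})\right\}\le2\zeta^2d^{k+1}.
\end{equation}

The matrix $R_j=\sqrt{1-\zeta^2}\sum_{\ell\ge0}\zeta^\ell G_{j,\ell_j+\ell}$ is standard, and the vector
$$\omega_j=(T_j-\zeta^{\ell_j}R_jQ_{j-1})[z_{j-1}]$$
is determined by $Y_j$ and $X_0,\dots,X_{j-1}$. Let $P_j^i$ project onto the orthogonal complement of $\omega_j^i$. Then $P_j$ is $\F_j$-measurable and
\begin{equation}\label{residual}
P_jT_j[z_{j-1}]=\zeta^{\ell_j}\Big(\prod_i\|P_{j-1}^iz_{j-1}^i\|\Big)P_jR_j[v_{j-1}],
\qquad v_j=\overline{P_jR_j[v_{j-1}]}.
\end{equation}
When $H=1$, every $\ell_j$ and $\omega_j$ is zero, so $P_j=I$ and $v_j=z_j$.

\emph{Step 2: a good event.} Let $\mathcal G$ be the event that (a) holds, that every $\|G_j\|\le\Lambda$, and that all blocks of every $P_jR_j[v_{j-1}]$ have length at least $1/2$. Given $X_0,\dots,X_{j-1}$, the vector $T_j[z_{j-1}]$ is $\mathcal N(0,I/d)$. Given also $Y_j$, the projection $P_j$ is fixed and $R_j[v_{j-1}]$ is $\mathcal N(0,I/d)$. Chi-squared tail bounds give $\Pr(\mathcal G^c)\le Ckre^{-cd}\le\zeta$.

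Let $\rho_j=\min_i\|P_j^iz_j^i\|$. If $H=1$ then $\rho_r=1$. Otherwise, on $\mathcal G$, (\ref{residual}) gives
$$\rho_j\ge\zeta^{H-1}\rho_{j-1}^k/4\ge\zeta^{2(H-1)}\rho_{j-1}^k,$$
so $\rho_r\ge\zeta^{2(H-1)s}$. Since $s\le(2k)^r$, in both cases $\rho_r\ge\rho$ on $\mathcal G$ if $C_1$ is large enough.

\emph{Step 3: the posterior of $v_j$ stays nearly uniform.} Let $\nu_j$ be the uniform distribution on the product of the unit spheres in the ranges of the $P_j^i$. With $W_1$ denoting Wasserstein distance, put
$$w_j=E\,W_1\{\mathrm{law}(v_j\mid\F_j),\nu_j\},$$
so that $w_0=0$. I claim that $w_j\le\lambda(w_{j-1}+\zeta)$.

Suppose we reveal a function of one player's input and of what is already known. This preserves conditional independence of the inputs, and leaves the conditional laws of the other inputs unchanged. Let $\mathcal H_j$ be $\F_{j-1}$ together with $Y_j$ and the round-$j$ messages of players $r,\dots,j$. Revealing $X_{j-1}$ turns $\mathcal H_j$ into $\F_j$, since it determines the remaining messages of the round. All these revelations are of the kind just described. Hence:
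\begin{itemize}
\item the law of $X_{j-1}$ given $\mathcal H_j$ is its law given $\F_{j-1}$;
\item the law of $X_j$ given $\F_j$ is its law given $\mathcal H_j$.
\end{itemize}

Use the spare variable in $X_{j-1}$ to construct $v'$ with law $\nu_{j-1}$ given $\F_{j-1}$, and with $E\|v'-v_{j-1}\|=w_{j-1}$. (Optimal couplings can be chosen measurably.) Then $v'$ is $\F_j$-measurable, and it still has law $\nu_{j-1}$ given $\mathcal H_j$.

Take independent uniformly random orthonormal bases of the ranges of the $P^i_{j-1}$. Their tensor products form an orthonormal basis of the range of $Q_{j-1}$. It has at least $(d-1)^k\ge d^k/2$ members, each distributed like the tensor product of the blocks of $v'$. Under the Gaussian reference law in (\ref{info}), their images under $G_j$ are independent $\mathcal N(0,I/d)$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Averaging over the bases, and using the two facts above, gives
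$$E\,\KL\left\{\mathrm{law}(G_j[v']\mid\F_j)\,\big\|\,\mathcal N(0,I/d)\right\}\le4\zeta^2d.$$

Talagrand's inequality states that $W_2^2\{\pi,\mathcal N(0,\sigma^2I)\}\le2\sigma^2\KL\{\pi\|\mathcal N(0,\sigma^2I)\}$ for every distribution $\pi$. So there is a vector $Z$, with law $\mathcal N(0,I/d)$ given $\F_j$, such that $E\|G_j[v']-Z\|\le3\zeta$. Also, $R_j-G_j$ is independent of $v_{j-1}$ and has independent centred entries of variance at most $2\zeta^2/d$. Thus $E\|(R_j-G_j)[v_{j-1}]\|\le\zeta\sqrt{2k}$.

Given $\F_j$, the vector $\overline{P_jZ}$ has law $\nu_j$. Pass from $R_j[v_{j-1}]$ to $G_j[v_{j-1}]$, then to $G_j[v']$, and then to $Z$. By (\ref{normalise}), (\ref{lipschitz}) and (\ref{residual}),
\begin{align*}
w_j\le E\|v_j-\overline{P_jZ}\|
&\le4\left(\zeta\sqrt{2k}+\sqrt k\Lambda w_{j-1}+3\zeta\right)+2\sqrt k\Pr(\mathcal G^c)\\
&\le\lambda(w_{j-1}+\zeta).
\end{align*}
This proves the claim, and so $w_r\le2\zeta\lambda^r=0.002$.

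\emph{Step 4: conclusion.} Let $u$ be a unit vector spanning $P_r^1\mathcal A$, or zero if that space is trivial. It is $\F_r$-measurable, so
$$E|\langle u,v_r^1\rangle|\le(d-1)^{-1/2}+w_r\le0.004.$$
With probability at least $0.99$, therefore, $\mathcal G$ holds and $|\langle u,v_r^1\rangle|\le1/2$. In that case
$$\dist(z_r^1,\mathcal A)\ge\dist(P_r^1z_r^1,P_r^1\mathcal A)\ge\rho\sqrt3/2,$$
which gives (b). \qed

\subsection{Proof of Theorem~\ref{lower}}

\emph{Step 1: the distribution.} Take $z_0,T_1,\dots,T_r$ and $\rho$ from Lemma~\ref{chain}, and $t_0$ from (\ref{tzero}). Let $\varsigma$ be the sign of $\mu^{(k)}(t_0)$, and put
$$D=p-1,\qquad\alpha=\frac{\rho}{1000k^2\sqrt n},\qquad\kappa=\frac{\alpha}{\Lambda D^{(k+1)/2}}.$$
Write $\beta=(t,b)$ and $x=(1,\xi)$, where $\xi$ lies on the sphere of radius $\sqrt D$ in $\R^D$. Let $E_U$ denote expectation for uniform $\xi$, so that $E_Uxx^T=I$. Divide the first $k(r+1)d$ coordinates of $b$ into groups $b_0,\dots,b_r\in\R^{kd}$. When necessary, regard $z_0$ as a vector in $\R^D$ supported on group $0$. Define
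$$h_j(b)=\langle b_j,T_j[b_{j-1}]\rangle,\qquad g_j=-\varsigma\kappa h_j\,1\{\|T_j\|\le\Lambda\}.$$
Every monomial of $h_j$ is a product of $k+1$ distinct coordinates. So $g_j$ is harmonic, $E_Ug_j=0$ and $E_U\xi g_j=0$. Also $|g_j|\le\alpha$ on the sphere.

Let $J$ be uniform on $\{0,\dots,r\}$.
\begin{itemize}
\item If $J=0$, then $\xi$ is uniform and $\Pr(y=1\mid\xi)=\mu(t_0+\alpha z_0^T\xi)$.
\item If $J=j\ge1$, then $\xi$ has density $1+g_j$ relative to the uniform distribution, and $\Pr(y=1\mid\xi)=\mu(t_0)$.
\end{itemize}
I prove the conclusion with the inputs $z_0,T_1,\dots,T_r$ random. It then holds for some fixed value of them.

\emph{Step 2: a method gives a strategy.} Call a row \emph{null} if $\xi$ is uniform and $y$ is independently Bernoulli with mean $\mu(t_0)$. Each source has $\chi^2$ divergence at most $k\alpha^2$ from the null law. By Pinsker's inequality, replacing the $n$ subsampled rows of the table by null rows changes the joint law of the inputs, table and subsample by at most $\sqrt{nk\alpha^2/2}<0.01$ in total variation.

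After this replacement the players can simulate the method. The labels $J$, the seed, and the positions and values of the subsampled rows are public randomness. Player $j$ privately generates the other rows with label $j$. In each scan the players process their rows in the order $r,\dots,0$, and each writes the current $M$ bits on the board. An aggregation query can be evaluated in this order however the table is stored.

Let $\mathcal A$ be a line through the origin containing $\check b_r^1$, the method's estimate of the block $b_r^1$. In the original experiment, (a) and (b) of Lemma~\ref{chain} then hold with probability at least $0.98$. Assume them in Steps 3 to 5.

\emph{Step 3: locating $\beta^*$.} Let $g=\sum_jg_j/(r+1)$ and $\beta^0=(t_0,0)$. For a unit vector $u$ we have $E_U(u^Tx)^4\le3$. So, for $\|\beta-\beta^0\|\le0.02$,
\begin{equation}\label{pophess}
u^T\nabla^2L(\beta)u\ge(1-\alpha)\left\{\mu'(t_0)-0.2\sqrt3\,\|\beta-\beta^0\|\right\}\ge0.09.
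\end{equation}
Only source $0$ contributes to $\nabla L(\beta^0)$, which has norm at most $\alpha\sqrt k/4$. Hence $\beta^*$ exists and $\|\beta^*-\beta^0\|\le3\alpha\sqrt k$.

\emph{Step 4: the score equations.} Let $U_m$ be one coordinate of a uniform point on the sphere of radius $\sqrt D$ in $\R^{D+2m}$, and let $\phi_m=\prod_{i=0}^{m-1}(1+2i/D)^{-1}$. For smooth $f$ and a harmonic homogeneous polynomial $h$ of degree $m$,
\begin{equation}\label{funk}
E_U\{h(\xi)f(b^T\xi)\}=\phi_m\,h(b)\,Ef^{(m)}(\|b\|U_m).
\end{equation}
This is the Funk--Hecke formula combined with Rodrigues' formula and $m$ integrations by parts \citep[Chapter~2]{ah}. The constant can be checked by taking $h=\xi_1\cdots\xi_m$ and $f(t)=t^m$.

Put $A_m^\ell(t,b)=\phi_mE\psi^{(\ell)}(t+\|b\|U_m)$. Integration by parts gives $E\{U_mf(U_m)\}=\frac{D}{D+2m}Ef'(U_{m+1})$, and so $\nabla_bA_m^\ell=A_{m+1}^{\ell+2}\,b$. By (\ref{funk}),
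$$L(t,b)=A_0^0(t,b)+g(b)A_{k+1}^{k+1}(t,b)-tEy-\frac{\alpha A_1^2(t_0,\alpha z_0)}{r+1}\,z_0^Tb.$$
From now on $(t,b)=\beta^*$. Setting $\nabla_bL=0$ gives
\begin{equation}\label{score}
b=\gamma_0z_0+\gamma\sum_{j=1}^r\nabla h_j(b),
\end{equation}
where
$$\gamma_0=\frac{\alpha A_1^2(t_0,\alpha z_0)}{(r+1)\theta},\qquad
\gamma=\frac{\kappa\,\varsigma A_{k+1}^{k+1}}{(r+1)\theta},\qquad
\theta=A_1^2+g(b)A_{k+2}^{k+3}.$$

To bound these scalars, note that $E|t-t_0+\|b\|U_m|\le6\alpha\sqrt k$. We may assume $D\ge2(k+2)^2$, so that $\phi_{k+1}\ge1/2$. By (\ref{derivs}), both values of $A_1^2$ lie in $[0.1,0.25]$, and
$$|g(b)A_{k+2}^{k+3}|\le\alpha(k+2)!\,D^{-(k+1)/2}\le\alpha.$$
Thus $\theta\in[0.09,0.26]$. By (\ref{tzero}) and $|\mu^{(k+1)}|\le ka_k$, we have $a_k/8\le\varsigma A_{k+1}^{k+1}\le k!$. Therefore
\begin{equation}\label{scalars}
\gamma_0\ge\frac{c\alpha}{r},\qquad\gamma\ge\frac{c\alpha}{rk\,p^{(k+1)/2}},\qquad
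\eta:=k\Lambda\gamma\le\frac{\rho}{\sqrt D}.
\end{equation}
Since $D\ge K$, we may assume $2\lambda^{r+1}\eta\le\rho/100$.

\emph{Step 5: the solution follows the chain.} Group by group, (\ref{score}) reads $b_j=f_j+e_j$. Here $f_0=\gamma_0z_0$, and $f_j=\gamma T_j[b_{j-1}]$ for $j\ge1$. The term $e_j$ is $\gamma$ times the gradient of $h_{j+1}$ with respect to $b_j$, and $e_r=0$. Because $\|b\|\le1$,
$$\|f_j\|\le\eta\|b_{j-1}\|\quad(j\ge1),\qquad\|e_j\|\le\eta\|b_{j+1}\|\quad(j<r).$$
Downward induction gives $\|b_j\|\le2\eta\|b_{j-1}\|$ for $j\ge1$. Hence $\|e_j\|\le2\eta^2\|b_j\|\le\eta\|f_j\|$ for all $j$.

Let $\sigma_j$ be the smallest block length of $b_j$, and let $\delta_j=\|\bar b_j-z_j\|$. We have $\|b_0/\gamma_0-z_0\|\le\eta\sqrt k$, so $\delta_0\le\lambda\eta$ and $\sigma_0\ge\gamma_0/4$. For $j\ge1$, (\ref{lipschitz}) gives
$$\left\|\frac{b_j}{\gamma\prod_i\|b_{j-1}^i\|}-T_j[z_{j-1}]\right\|
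\le\sqrt k\Lambda\delta_{j-1}+\eta\Lambda\le\frac{\lambda(\delta_{j-1}+\eta)}4.$$
By (a), (\ref{normalise}) and induction, the right-hand side is less than $1/4$, and
$$\delta_j\le\eta(\lambda+\dots+\lambda^{j+1})\le\rho/100,\qquad\sigma_j\ge\gamma\sigma_{j-1}^k/4.$$
Consequently, by (\ref{scalars}),
$$\sigma_r\ge(\gamma_0/4)^{k^r}(\gamma/4)^{(s-1)/k}\ge\sqrt p\left(\frac{c\alpha}{rk\sqrt{p^{1+1/k}}}\right)^s.$$
By (b), $\dist(b_r^1,\mathcal A)\ge\sigma_r(\rho/2-\delta_r)\ge\sigma_r\rho/3$. Since $\check b_r^1\in\mathcal A$,
\begin{equation}\label{far}
\|\check\beta-\beta^*\|\ge\sqrt p\left(\frac{c\rho^2}{rk^3\sqrt{np^{1+1/k}}}\right)^s\ge201\sqrt{p/N_*}.
\end{equation}
The last inequality holds once $K\ge4K_1$ and $\sqrt K\ge201rk^3/c$.

\emph{Step 6: from $\beta^*$ to $\hat\beta$.} The bounds of Step 3 hold for all values of the inputs, and given the inputs the unsorted rows are independent and identically distributed. So
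$$E\|\nabla L_N(\beta^*)\|^2\le p/N,\qquad
E\|\nabla^2L_N(\beta^*)-\nabla^2L(\beta^*)\|_F^2\le p^2/N\le K^{-2}.$$
By Markov's inequality and (\ref{pophess}), with probability at least $0.98$ we have $\|\nabla L_N(\beta^*)\|\le10\sqrt{p/N}$ and $\nabla^2L_N(\beta^*)\succeq0.08I$. By (\ref{stable}), $\nabla^2L_N\succeq0.07I$ on the ball of radius $200\sqrt{p/N}$ about $\beta^*$. Thus $\hat\beta$ lies in this ball and the table is regular. Together with (\ref{far}) and $N\ge N_*$, this gives both inequalities of the theorem with probability at least $0.96$. \qed

\subsection{Other families}\label{other}

Fix $k$ and $r$, and let $\psi$ be the cumulant function of a nondegenerate natural exponential family. Constants, including the one in the definition of a regular table, may now depend on the family and on $k$ and $r$.

The proof of Theorem~\ref{upper} uses only local analyticity and local strong convexity. It applies, with $\tau$ a small multiple of $p^{-1/2}$, to regular tables that have bounded mean squared residual and fitted linear predictors in a fixed compact subset of the interior of the parameter space.

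For Theorem~\ref{lower}, suppose the family is not Gaussian. By Marcinkiewicz's theorem $\psi$ is not a polynomial, so there is an interior point $t_0$ with $\psi^{(k+1)}(t_0)\ne0$. Draw $y$ from the family, with the natural parameters of Step 1, and multiply $\alpha$ by a small multiple of $p^{-1/2}$. In Steps 3 and 6, work within a small multiple of $p^{-1/2}$ of $\beta^0$. Every linear predictor then lies in a short interval about $t_0$. On that interval the derivatives used are bounded, and $\psi''$ and $|\psi^{(k+1)}|$ are bounded away from zero. These facts replace (\ref{derivs})--(\ref{stable}), and the proof gives the same conclusion with $p^{2+1/k}$ in place of $p^{1+1/k}$. Among these families, linear regression is therefore the only exception to (\ref{law}).

\end{document}
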